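# Optimal Hazard Regression Estimation Requires Leaving the Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how the risk of estimating a conditional log-hazard function from right-censored data depends on a uniform bound $M$ for the sieve, when the censoring distribution is arbitrary. Over Vapnik-Cervonenkis classes of dimension $d$, the worst-case minimax squared Hellinger risk of estimators with values in the class is of order $\min\{1,\frac dn(M+\log\frac{en}{d})\}$. A pointwise median of such estimators attains the optimal order $\frac dn\log\frac{en}{d}$, whatever the value of $M$. Without a bound, there is a class of dimension one on which no estimator with values in the class is consistent.

## 1 Introduction

This paper asks how much is lost in hazard regression by requiring the estimator to be a member of the sieve.

Let $T\ge0$ be a survival time, $C\in\mathcal T:=[0,1]$ a censoring time and $X\in\mathcal X:=[0,1]^k$, $k\ge1$, a covariate vector. The data are iid copies $O_1,\dots,O_n$ of

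$$O:=(Y,\delta,X),\qquad Y:=T\wedge C,\qquad \delta:=1_{\{T\le C\}}.$$

By a *log-hazard function* we mean a measurable $\alpha:\mathcal T\times\mathcal X\to\mathbb R$ with $\int_0^1e^{\alpha(u,x)}du<\infty$ for every $x$. We want to estimate the conditional log-hazard function $\alpha_0$ of $T$ given $X$. Given a class $\mathcal A$ of log-hazard functions, a *sieve estimator* is any estimator with values in $\mathcal A$. Sieved maximum likelihood estimators, with or without a penalty, are examples.

Döhler [D] proved consistency of maximum likelihood for sieves generated by an arbitrary Vapnik-Cervonenkis (VC) class with dense linear span. He also dispensed with the condition on the censoring distribution used for splines in [KST]. To pass from a class bounded by $M$ to its integrated hazards, his proof divides the covering radius by $\exp M$ (inequality (4) in [D]). Does this factor reflect a real difficulty?

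We show that it does for sieve estimators, and only for them. A member of $\mathcal A$ may have a *wall*, that is, a very large hazard on a very short time interval, at covariate values that do not occur in the sample. In the worst case, walls cost every sieve estimator a risk of order $1\wedge dM/n$. A pointwise median of sieve estimators removes this cost.

Error bounds for bounded hazard sieves were given in [DR]. The recent Hellinger oracle inequality of [YT] for Poisson intensities also has a constant that depends on a uniform bound. For VC classes of *densities*, the $\rho$-estimators of [BBS] and [BB] need no bound and do not have to leave the model. Sart [S] extended them to hazard rates without covariates. The VC property of log-hazards, however, need not pass to the densities.

The closest precedents come from noise-free classification. That a learner may have to leave its class was shown in [DS] and [MHS], and our lower bounds adapt their constructions. For binary autoregressive generators, [HMM] removed the dependence on the sequence length. Majority votes over subsamples give bounds linear in the VC-dimension for that problem [ALM] and for adversarially robust learning [Mo], [HS]. We take the idea of voting from these papers; resampled means and medians go back to [Br] and [Bü]. Here the functions are real-valued and unbounded, time is continuous, the responses are random and the sieve may be misspecified.

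We make one assumption on the model.

**Condition 1**
*$T$ is conditionally independent of $C$ given $X$.*

Let $Q$ be the unknown law of $(C,X)$, and let $P_\alpha$ be the law of $O$ under $\alpha$ and $Q$. We write $P_0:=P_{\alpha_0}$ and $Pf:=\int f\,dP$. With

$$\ell(\alpha):=\delta\,\alpha(Y,X)-\int_0^Ye^{\alpha(u,X)}du$$

we have $dP_\alpha/dP_0=\exp(\ell(\alpha)-\ell(\alpha_0))$. Our loss is the squared Hellinger distance

$$H^2(\alpha,\alpha_0):=\frac12\int\big(\sqrt{dP_\alpha}-\sqrt{dP_0}\big)^2=1-P_0\exp\frac{\ell(\alpha)-\ell(\alpha_0)}2 .$$

It is at most half the Kullback-Leibler divergence, which is the $\Lambda$-error of [D]. Hence our lower bounds also hold for the $\Lambda$-error.

The following lemma expresses $H^2$ through the hazards. Define the function of $O$

$$r(\alpha,\alpha'):=1\wedge\int_0^Y\big(e^{\alpha(u,X)/2}-e^{\alpha'(u,X)/2}\big)^2du ,$$

and note that $\sqrt r$ is a semimetric. We write $\ell_i$ and $r_i$ for the values at $O_i$. The symbols $\lesssim,\gtrsim,\asymp$ hide absolute constants only.

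**Lemma 1**
*For all $\alpha$, $\alpha_0$ and $Q$,*

$$\tfrac16\,P_0r(\alpha,\alpha_0)\ \le\ H^2(\alpha,\alpha_0)\ \le\ 4\,P_0r(\alpha,\alpha_0).$$

**Proof** We use a stopping argument; see [FBM] for a related one in discrete time. All three terms are linear in $Q$, so we may assume that $(C,X)=(c,x)$ is constant. Let $u^2$ and $v^2$ be the survival functions under $\alpha_0$ and $\alpha$, and let $D(t):=\int_0^t(e^{\alpha/2}-e^{\alpha_0/2})^2$. For censoring at time $t$ the squared Hellinger distance is

$$h(t)=1-u(t)v(t)-\int_0^te^{(\alpha+\alpha_0)/2}uv=\frac12\int_0^tuv\,dD .$$

Thus $h$ is nondecreasing. The contribution of the censored outcome shows that $|u(t)-v(t)|\le\sqrt{2h(t)}$.

Put $\tau:=c\wedge\inf\{t:D(t)\ge1\}$. Then $R:=P_0r(\alpha,\alpha_0)=\mathbb E D(T\wedge\tau)=\int_0^\tau u^2dD$. Since $D(\tau)\le1$, the Cauchy-Schwarz inequality gives

$$|2h(\tau)-R|\le\sqrt{2h(\tau)}\int_0^\tau u\,dD\le\sqrt{2h(\tau)R}.$$

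So each of $2h(\tau)$ and $R$ is at most $\phi^2$ times the other, where $\phi:=(1+\sqrt5)/2$. In particular $R\le6h(c)$.

If $\tau<c$, then $D(\tau)=1$ and $u(\tau)^2\le R$. Using $dD\le(e^\alpha+e^{\alpha_0})dt$ we get

$$h(c)-h(\tau)\le u(\tau)v(\tau)\le\sqrt R\,\big(\sqrt R+\sqrt{2h(\tau)}\big)\le(1+\phi)R .$$

In all cases $h(c)\le(\phi^2/2+1+\phi)R\le4R$. □

## 2 Risk of Estimators Inside and Outside the Sieve

We first describe the classes for which we prove upper bounds. They are taken to be countable, so that all estimators below are measurable. Nets are always subsets of the class that they cover.

**Condition 2**
*$\mathcal A$ is a nonempty countable class of log-hazard functions, and $V\ge1$, $a\ge e$ have the following property. Let $(\mathcal W,\nu)$ be a probability space. Let $z:\mathcal W\to\mathcal T\times\mathcal X$ and $\varphi:\mathbb R\times\mathcal W\to[-1,1]$ be measurable, with $\varphi$ nondecreasing and 1-Lipschitz in its first argument. Then, for $0<\varepsilon\le1$, the class*

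$$\{w\mapsto\varphi(\alpha(z(w)),w)\mid\alpha\in\mathcal A\}$$

*has an $\varepsilon$-net in $L^1(\nu)$ with at most $(a/\varepsilon)^V$ elements.*

**Definition 3**
*The VC-dimension of a function class is the largest size of a set shattered by its subgraphs $\{(z,s):s<f(z)\}$. For a class $\mathcal F_0$ of measurable $[0,1]$-valued functions, $\beta\ge1$ and $K\in\mathbb N$, the sieve of [D] is*

$$\mathcal F(\beta,K):=\Big\{\sum_{j=1}^Kc_jf_j\ \Big|\ f_j\in\mathcal F_0,\ |c_j|\le\beta\Big\}.$$

**Remark 4**
*Let $d\ge1$. Condition 2 holds*

a) *with $V=d$ and $a=60$ for every countable class of VC-dimension at most $d$;*

b) *with $V=(d+1)K$ and $a=120\beta K$ for every countable subclass of $\mathcal F(\beta,K)$, if $\mathcal F_0$ has VC-dimension at most $d$.*

**Proof** By [H], a $[0,1]$-valued class of VC-dimension at most $d$ has, for every probability measure, an $\varepsilon$-net in $L^1$ of size at most $e(d+1)(2e/\varepsilon)^d\le(30/\varepsilon)^d$. Pointwise nondecreasing transformations do not increase the VC-dimension. This gives a).

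For b), approximate each $f_j$ within $\varepsilon/(4\beta K)$ and each $c_j$ within $\varepsilon/(4K)$. This covers $\mathcal F(\beta,K)$ by at most $(120\beta K/\varepsilon)^{(d+1)K}$ balls of radius $\varepsilon/2$. Choose a member of the subclass in each ball that meets it, and use the Lipschitz property of $\varphi$. □

Our sieve estimator minimizes the gain in likelihood that a clipped step towards another member can achieve. Each observation enters through the bounded score of [BB].

**Definition 5 (Sieve estimator and median estimator)**
*Let $[s]:=\max(-1,\min(s,1))$. For $S\subset\{1,\dots,n\}$ and $\alpha\in\mathcal A$ put*

$$\Gamma_S(\alpha):=\sup_{\alpha'\in\mathcal A}\ \sum_{i\in S}\tanh\frac{\ell_i(\alpha+[\alpha'-\alpha])-\ell_i(\alpha)}4 .$$

*Let $\hat\alpha_S$ be the first element, in a fixed enumeration of $\mathcal A$, with $\Gamma_S(\hat\alpha_S)\le\inf_{\mathcal A}\Gamma_S+1$. Define*

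$$\hat\alpha_n:=\hat\alpha_{\{1,\dots,n\}},\qquad \alpha_n^*(t,x):=\operatorname{median}\big(\hat\alpha_S(t,x):S\subset\{1,\dots,n\}\big),$$

*where the lower median of the $2^n$ values is taken.*

Since $e^{\alpha_n^*}\le\sum_Se^{\hat\alpha_S}$, the median is again a log-hazard function. Neither estimator uses $Q$, $V$, $a$ or a bound on $\mathcal A$.

**Theorem 6 (Upper bounds)**
*Let $\mathcal A$ satisfy Condition 2 with $V\le n$, and put $\Delta_n:=\frac Vn\log\frac{an}V$. The following hold for all $\alpha_0$ and $Q$.*

a) *If $M\ge0$ and $\alpha\le M$ for all $\alpha\in\mathcal A$, then*

$$\mathbb EH^2(\hat\alpha_n,\alpha_0)\lesssim\inf_{\alpha\in\mathcal A}H^2(\alpha,\alpha_0)+\Delta_n+\frac{VM}n .$$

b) *Without any bound on $\mathcal A$,*

$$\mathbb EH^2(\alpha^*_n,\alpha_0)\lesssim\inf_{\alpha\in\mathcal A}H^2(\alpha,\alpha_0)+\Delta_n .$$

No other sieve estimator avoids the last term in a), even when the law of $X$ is known. For $\kappa\in[0,1]$ let $\mathcal Q_\kappa$ be the set of laws $Q$ under which $X$ is uniform and $P(C=1\mid X)\ge\kappa$. We set $1/0:=\infty$.

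**Theorem 7 (Lower bound for all sieve estimators)**
*Let $\beta\ge1$, $K,n\in\mathbb N$ and $\kappa\in[0,1]$. There are a finite class $\mathcal F_0$ of VC-dimension one and a finite class $\mathcal A\subset\mathcal F(\beta,K)$, with values in $[0,\beta]$ and VC-dimension at most $K$, such that every estimator $\tilde\alpha$ with values in $\mathcal F(\beta,K)$ satisfies*

$$\sup_{\alpha_0\in\mathcal A,\ Q\in\mathcal Q_\kappa}\mathbb EH^2(\tilde\alpha,\alpha_0)\ \gtrsim\ 1\wedge\frac Kn\Big(\beta\wedge\frac1\kappa\Big).$$

These bounds lead to our main result. Let $\mathcal R_n(\mathcal A)$ be the infimum of $\sup_{\alpha_0\in\mathcal A,\,Q}\mathbb EH^2(\tilde\alpha,\alpha_0)$ over all estimators $\tilde\alpha$. Let $\mathcal R_n^{\rm sieve}(\mathcal A)$ be the same infimum over sieve estimators.

**Theorem 8 (Minimax rates)**
*Let $1\le d\le n$ and $M\ge1$. With suprema over all countable classes of VC-dimension at most $d$ with values in $[-M,M]$,*

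$$\sup_{\mathcal A}\mathcal R_n(\mathcal A)\asymp\frac dn\log\frac{en}d,\qquad\quad \sup_{\mathcal A}\mathcal R^{\rm sieve}_n(\mathcal A)\asymp1\wedge\frac dn\Big(M+\log\frac{en}d\Big).$$

For an unbounded, uncountable class the failure can occur at a single distribution and at all sample sizes.

**Theorem 9 (No consistent sieve estimator)**
*There is a class $\{\alpha_\theta\mid\theta\in\{0,1\}^{\mathbb N}\}$ of VC-dimension one with the following property. For every sequence of estimators $\hat\theta_n$ there are $\theta$ and $Q$ such that, under $\alpha_0=\alpha_\theta$,*

$$H^2(\alpha_{\hat\theta_n},\alpha_0)\ge\frac1{6e}\qquad\text{for all }n,\quad\text{a.s.}$$

We note three consequences.

*The sieves of [D].* Take $\mathcal F_0$ countable, of VC-dimension $d$, and use rational weights. The median estimator over $\mathcal F(\beta,K)$ then has a remainder of order at most $dK\log(2\beta n)/n$. If $\mathcal F_0$ has dense span in the sense of [D], it is consistent in expected Hellinger loss for every continuous $\alpha_0$ whenever $\beta_n,K_n\to\infty$ and $K_n\log(n\beta_n)=o(n)$. For fixed $d$ and the worst $\mathcal F_0$, sieve estimators have minimax risk between the orders $1\wedge K\beta/n$ and $(K^2\beta+K\log n)/n$. So the size of the weights enters linearly inside the sieve and at most logarithmically outside. We have not determined the exact power of $K$, and we do not claim that sigmoid networks are a worst case.

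*Deep networks.* ReLU networks with $W$ parameters and $L$ layers have VC-dimension $O(WL\log W)$ by [BHLM]. Those with rational parameters are uniformly dense among them. Theorem 6 b) therefore applies with no constraint on the weights or the output.

*The role of the censoring distribution.* Let $H_1$ be the Hellinger distance for uniform $X$ and $C\equiv1$. On $\mathcal Q_\kappa$ we have $\kappa H_1^2\le H^2\le H_1^2$, because the function $h$ in Lemma 1 is nondecreasing. Project $\alpha_n^*$ onto $\mathcal A$ in the known distance $H_1$, up to an error $1/n$. By the triangle inequality, this sieve estimator has risk $\lesssim\Delta_n/\kappa$ for $\alpha_0\in\mathcal A$. With known design, a fixed positivity constant thus removes the dependence on $M$. Theorem 7 shows how it returns as $\kappa\to0$.

The proof of Theorem 6 has two steps. First, $\hat\alpha_S$ is accurate on the time intervals that it has observed, with no dependence on $M$ (Proposition 10). Second, this accuracy is transferred to a new subject. For $\hat\alpha_n$ the transfer costs $VM/n$, whereas for the median it does not (Proposition 11).

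### 2.1 Proof of Theorem 6

Fix $\bar\alpha\in\mathcal A$, and put $\eta:=H^2(\bar\alpha,\alpha_0)$ and $\varepsilon:=V/n\le\Delta_n$. By Lemma 1 and the triangle inequality for $\sqrt r$, every log-hazard function $\alpha$ satisfies

$$H^2(\alpha,\alpha_0)\le8\,P_0r(\alpha,\bar\alpha)+48\eta. \tag{1}$$

The inequality $p_0\le2\bar p+2(\sqrt{p_0}-\sqrt{\bar p})^2$ for the densities gives

$$P_0f\le2P_{\bar\alpha}f+4\eta\qquad\text{for }0\le f\le1. \tag{2}$$

Let $J:=\int_0^Ye^{\bar\alpha(u,X)}du$. Since $P_{\bar\alpha}J=P_{\bar\alpha}(\delta=1)\le1$, Markov's inequality and (2) yield

$$P_0(J>1/\varepsilon)\le2\varepsilon+4\eta. \tag{3}$$

a) Let $\varphi(s):=e^{(s\wedge M-M)/2}$. For $\alpha,\alpha'\in\mathcal A$,

$$|r_i(\alpha,\bar\alpha)-r_i(\alpha',\bar\alpha)|\le2e^M\int_0^1\big|\varphi(\alpha(u,X_i))-\varphi(\alpha'(u,X_i))\big|\,du .$$

As in [D], we use the product of the uniform law on $\mathcal T$ and the empirical law of the $X_i$. Condition 2 provides at most $(2ae^M/\varepsilon)^V$ members of $\mathcal A$ that approximate every vector $(r_i(\alpha,\bar\alpha))_{i\le n}$ within $n\varepsilon$ in the $\ell^1$-norm. Apply Lemma 2 below to the functions $-r(\alpha,\bar\alpha)$ with $\gamma=1/2$. As $r^2\le r$, we obtain

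$$\mathbb E\sup_{\alpha\in\mathcal A}\Big(\frac n2P_0r(\alpha,\bar\alpha)-\sum_{i=1}^nr_i(\alpha,\bar\alpha)\Big)\lesssim n\Delta_n+VM .$$

Proposition 10 now gives $\mathbb EP_0r(\hat\alpha_n,\bar\alpha)\lesssim\eta+\Delta_n+VM/n$.

b) Add an independent observation $O_{n+1}$, and let $\mu_i$ be the median estimator computed from the $n$ observations other than $O_i$. By exchangeability,

$$\mathbb EP_0r(\alpha_n^*,\bar\alpha)=\frac1{n+1}\,\mathbb E\sum_{i=1}^{n+1}r_i(\mu_i,\bar\alpha).$$

Apply Proposition 11 with $N=n+1$ and $\alpha_S=\hat\alpha_S$, and take expectations. By Proposition 10 and (3), the right-hand side is $\lesssim\eta+\Delta_n$.

In both cases we conclude by using (1) and taking the infimum over $\bar\alpha$. □

### 2.2 Proof of Theorem 7

Put

$$m:=\lceil\beta/4\rceil,\qquad p:=\min\Big\{\frac1K,\ \frac m{8n},\ \frac1{8\kappa n}\Big\}.$$

Choose disjoint blocks $B_1,\dots,B_K\subset\mathcal X$ of volume $p$. Divide $B_b$ into $2m$ cells $B_{b,j,s}$ of equal volume, where $j\le m$ and $s\in\{0,1\}$. Divide $(\frac12,1]$ into intervals $I_v$ of length $2^{-m-1}$, indexed by $v\in\{0,1\}^m$. Let

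$$U_{b,v}:=\bigcup_{j\le m}B_{b,j,v_j},\qquad f_{b,v}:=\beta^{-1}1_{[0,1/2]\times B_b}+1_{I_v\times U_{b,v}},$$

and let $\mathcal F_0$ consist of the $f_{b,v}$. For $\theta=(\theta_1,\dots,\theta_K)\in(\{0,1\}^m)^K$ put $\alpha_\theta:=\beta\sum_bf_{b,\theta_b}$, and let $\mathcal A$ consist of the $\alpha_\theta$.

For a given point, consider the members of $\mathcal F_0$ whose subgraph contains it. They form the empty set, a singleton, a set $\{f_{b,v}\mid v\in\{0,1\}^m\}$, or all of $\mathcal F_0$. Any two such sets are nested or disjoint, so no two points are shattered. For $\mathcal A$, membership of a point in the subgraph of $\alpha_\theta$ is either independent of $\theta$ or equivalent to one equation $\theta_b=v$. A shattered set therefore has at most one point for each $b$. This proves the claims on the dimensions.

Under $Q_\theta$ let $X$ be uniform. If $X\in\bigcup_bU_{b,\theta_b}$, let $C=1$ with probability $\kappa$ and $C=\frac12$ otherwise. For all other $X$ let $C=1$. Then $Q_\theta\in\mathcal Q_\kappa$. We draw $\theta$ uniformly and sample from $(\alpha_\theta,Q_\theta)$.

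The estimator has a unique expansion $\tilde\alpha=\sum c_{b,v}f_{b,v}$, with at most $K$ nonzero coefficients. Let $\tilde\theta_b$ maximize $v\mapsto c_{b,v}$, and let $Z_b$ be the fraction of indices $j$ with $\tilde\theta_{b,j}\ne\theta_{b,j}$.

*The bits cannot be guessed.* Fix $b$ and $j$, and let $\theta'$ arise from $\theta$ by changing the bit $\theta_{b,j}$. Let $E$ be the event that no $X_i$ lies in $B_{b,j,0}\cup B_{b,j,1}$ and that no subject has both $X_i\in U_{b,\theta_b}$ and $C_i=1$. This event is the same for $\theta$ and $\theta'$, and its probability is at least $1-np/m-n\kappa p\ge\frac34$. On $E$ no subject is at risk at a point where $\alpha_\theta\ne\alpha_{\theta'}$, and no subject has a covariate at which the two censoring laws differ. So the two laws of the sample agree on $E$. The two probabilities of guessing this bit wrongly thus sum to at least $\frac34$, and hence $\mathbb EZ_b\ge\frac38$.

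*Wrong bits are costly.* Consider a block $b$ with at most two nonzero coefficients. We claim that

$$P_{\alpha_\theta}\big(r(\tilde\alpha,\alpha_\theta)1_{\{X\in B_b\}}\big)\gtrsim pZ_b. \tag{4}$$

Suppose first that $\sum_vc_{b,v}\le\beta/2$. Then $\tilde\alpha\le\frac12$ and $\alpha_\theta=1$ on $[0,\frac12]\times B_b$. Since $P(Y\ge\frac12\mid X)\ge e^{-e}$, the left-hand side of (4) is $\gtrsim p$.

Otherwise $c_{b,\tilde\theta_b}\ge\beta/4$. The set $U_{b,\tilde\theta_b}\setminus U_{b,\theta_b}$ has volume $pZ_b/2$. For $x$ in this set we have $C=1$, $P(Y=1\mid X=x)\ge e^{-e}$ and

$$\int_{I_{\tilde\theta_b}}\big(e^{\tilde\alpha/2}-e^{\alpha_\theta/2}\big)^2du\ \ge\ 2^{-m-1}(e^{\beta/8}-1)^2\ \ge\ \tfrac14(1-e^{-1/8})^2 .$$

This proves (4).

At most $K/3$ blocks have three or more nonzero coefficients. By Lemma 1 and (4),

$$\mathbb EH^2(\tilde\alpha,\alpha_\theta)\gtrsim p\Big(\sum_b\mathbb EZ_b-\frac K3\Big)\ge\frac{pK}{24}.$$

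The choice of $p$ gives the result. □

### 2.3 Proof of Theorem 8

The upper bounds follow from Theorem 6, Remark 4 a) and $H^2\le1$. Theorem 7 with $K=d$, $\beta=M$ and $\kappa=0$ gives $\sup\mathcal R_n^{\rm sieve}\gtrsim1\wedge dM/n$. As $\mathcal R_n^{\rm sieve}\ge\mathcal R_n$, it remains to bound $\sup\mathcal R_n$ from below. This is a standard application of Fano's inequality.

Let $X$ be uniform and $C\equiv1$. Put $q:=\lfloor4\sqrt{n/d}\rfloor\ge4$ and $p:=(\log q)/(16n)$, so that $dqp\le1$. Choose $d$ disjoint blocks in $\mathcal X$, each made of $q$ cells of volume $p$. For $\theta\in\{1,\dots,q\}^d$ let $\alpha_\theta(t,x)$ be $1$ if $x$ lies in cell $\theta_b$ of some block $b$, and $0$ otherwise. This class has VC-dimension at most $d$.

Let $H_b^2$ be the contribution of block $b$ to $H^2$. Then $H_b$ is a semimetric, and $H_b^2(\alpha_\theta,\alpha_{\theta'})\gtrsim p$ whenever $\theta_b\ne\theta'_b$. Given an estimator $\tilde\alpha$, estimate $\theta_b$ by the value closest to $\tilde\alpha$ in $H_b$. An error implies $H_b^2(\tilde\alpha,\alpha_\theta)\gtrsim p$.

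Draw $\theta$ uniformly and condition on its coordinates other than $\theta_b$. Compare with the log-hazard that vanishes on block $b$ and equals $\alpha_\theta$ elsewhere. The Kullback-Leibler divergence of the sample from this reference is at most $np/e$. By Fano's inequality the error probability is at least $1-(np+\log2)/\log q\ge\frac14$. Summing over $b$ gives a risk $\gtrsim dp\gtrsim\frac dn\log\frac{en}d$. □

### 2.4 Proof of Theorem 9

It suffices to treat $k=1$. Let $x_1,x_2,\dots$ be the digits of $x$ in base 4. We identify $\theta$ with a map that assigns one of the sets $\{0,1\}$, $\{2,3\}$ to every finite word of digits. Let $\theta|_l$ be its restriction to words of length less than $l$. There are countably many such restrictions $v$, and we choose disjoint intervals $I_v\subset\mathcal T$ of positive length for them.

Let $l(\theta,x)$ be the first $l$ with $x_l\notin\theta(x_1\dots x_{l-1})$, or $\infty$ if there is none. Define

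$$\alpha_\theta(t,x):=\begin{cases}\log(4/|I_v|)&\text{if } l=l(\theta,x)<\infty,\ v=\theta|_l\text{ and }t\in I_v,\\ 0&\text{otherwise.}\end{cases}$$

Each set $\{\theta\mid\alpha_\theta(t,x)>s\}$ is empty, everything, or a cylinder $\{\theta\mid\theta|_l=v\}$. Any two such sets are nested or disjoint, so the VC-dimension is one.

Under $Q_\theta$ let $C\equiv1$, and draw the digits of $X$ successively, each uniformly from the set that $\theta$ assigns to the preceding word. The law of $X$ has no atoms, and $\alpha_\theta(\cdot,X)=0$ a.s.

Choose $\theta$ by independent fair coin tosses, each performed when it is first needed. Generate $n$ observations, and then a further covariate $X$. Almost surely, the prefixes of $X$ are eventually not prefixes of any observed covariate. From then on each digit uses a new coin, and so it falls outside the set prescribed by $\hat\theta_n$ with conditional probability $\frac12$. Hence $l(\hat\theta_n,X)<\infty$ a.s.

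By Fubini's theorem, for almost every $\theta$ the following holds a.s. for all $n$: we have $l(\hat\theta_n,x)<\infty$ for $Q_\theta$-almost every $x$. For such $x$ and the corresponding $v$,

$$\int_0^1\big(e^{\alpha_{\hat\theta_n}(u,x)/2}-1\big)^2du=\big(2-\sqrt{|I_v|}\big)^2\ge1 .$$

Since $P(Y=1\mid X)=1/e$, Lemma 1 completes the proof. □

## 3 The error on observed and unobserved time intervals

It remains to prove the results used in Section 2.1. We keep the notation $\bar\alpha$, $\eta$ and $J$ from there.

### 3.1 Two auxiliary results

The first lemma is a version of the offset symmetrization inequality, cf. [LRS]. The second is a version of the moment bounds for $\rho$-tests in [BB]. We include short proofs.

**Lemma 2 (Offset inequality)**
*Let $O_1,\dots,O_m$ be iid with law $P$, let $\mathcal H$ be a countable class of $[-1,1]$-valued functions, and let $0<\gamma\le1$. Suppose that for every sample some $D$ members of $\mathcal H$ approximate all vectors $(h(O_i))_{i\le m}$ within $R$ in the $\ell^1$-norm, where $D$ is a constant and $R$ is a function of the sample. Then*

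$$\mathbb E\sup_{h\in\mathcal H}\sum_{i=1}^m\big(h(O_i)-Ph-\gamma Ph^2\big)\le\frac5\gamma\log D+6\,\mathbb ER .$$

**Proof** With $\tilde h:=h+\frac\gamma2h^2$, the summand equals $\tilde h(O_i)-P\tilde h-\frac\gamma2(h^2(O_i)+Ph^2)$. Introducing an independent copy of the sample and independent random signs $\sigma_i$, we bound the left-hand side by

$$2\,\mathbb E\sup_h\sum_i\Big(\sigma_i\tilde h(O_i)-\frac\gamma2h^2(O_i)\Big).$$

Each term is 3-Lipschitz in $h(O_i)$, so passing to the $D$ approximating functions changes the supremum by at most $3R$. Since $|\tilde h|\le\frac32|h|$, each of the remaining sums $\Sigma$ satisfies $\mathbb E_\sigma\exp(4\gamma\Sigma/9)\le1$. Their expected maximum is therefore at most $\frac9{4\gamma}\log D$. □

**Lemma 3 (Moments of the score)**
*For a log-hazard function $\alpha$ let $\psi:=\tanh\frac14(\ell(\alpha)-\ell(\bar\alpha))$. Then*

$$P_0\psi\le-\tfrac14H^2(\alpha,\bar\alpha)+18\eta,\qquad P_0\psi^2\le4H^2(\alpha,\bar\alpha)+4\eta .$$

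**Proof** Let $u,v,w$ be the square roots of densities of $P_{\bar\alpha},P_\alpha,P_0$. Then $\psi=(v-u)/(v+u)$, so $|\psi u|\le|v-u|$ and $\int\psi(u+v)^2=0$. Hence

$$\int\psi u^2=-\int\frac{(v-u)^2(3u+v)}{4(u+v)}\le-\tfrac14\|v-u\|^2 .$$

Writing $w=u+(w-u)$ gives

$$\int\psi w^2\le-\tfrac14\|v-u\|^2+2\|v-u\|\,\|w-u\|+\|w-u\|^2\le-\tfrac18\|v-u\|^2+9\|w-u\|^2$$

and $\int\psi^2w^2\le2\|v-u\|^2+2\|w-u\|^2$. Finally, $\|v-u\|^2=2H^2(\alpha,\bar\alpha)$ and $\|w-u\|^2=2\eta$. □

### 3.2 The error on the observed intervals

**Proposition 10**
*Under Condition 2 with $V\le n$, every fixed index set $S$ with $|S|\le n+1$ satisfies*

$$\mathbb E\sum_{i\in S}r_i(\hat\alpha_S,\bar\alpha)\lesssim n(\eta+\Delta_n).$$

**Proof** The main point is that only the bounded class $\mathcal G:=\{[\alpha-\bar\alpha]\mid\alpha\in\mathcal A\}$ has to be controlled stochastically. For $g\in\mathcal G$ put

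$$\psi_g:=\tanh\frac{\ell(\bar\alpha+g)-\ell(\bar\alpha)}4,\qquad r_g:=r(\bar\alpha+g,\bar\alpha),\qquad u_g:=\psi_g+\frac{8\psi_g^2+2r_g}{448},$$

and let $\xi:=\sup_{g\in\mathcal G}\sum_{i\in S}u_g(O_i)$.

*Reduction to $\xi$.* Let $\alpha\in\mathcal A$, $g:=[\alpha-\bar\alpha]$ and $\rho:=r(\alpha,\bar\alpha+g)$. By direct calculation,

$$\big(\ell(\alpha-g)-\ell(\alpha)\big)+\big(\ell(\bar\alpha+g)-\ell(\bar\alpha)\big)=\int_0^Y(1-e^{-g})\big(e^\alpha-e^{\bar\alpha+g}\big)du .$$

The integrand vanishes unless $|g|=1$. In that case its two factors have the same sign, and the first has modulus at least $\frac12$. Since $|s-s'|\ge(\sqrt s-\sqrt{s'})^2$, the integral is at least $\rho/2$. Therefore

$$t_\alpha:=\tanh\frac{\ell(\alpha-g)-\ell(\alpha)}4\ \ge\ \tanh\Big(-\operatorname{artanh}\psi_g+\frac\rho8\Big).$$

In particular $t_\alpha+\psi_g\ge0$. If $|\psi_g|\le\frac12$, the derivative of $\tanh$ is at least $\frac12$ on the relevant interval, so $t_\alpha+\psi_g\ge\rho/16$. If $|\psi_g|>\frac12$, then $\rho\le4\psi_g^2$. In both cases

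$$r(\alpha,\bar\alpha)\le2\rho+2r_g\le32(t_\alpha+\psi_g)+8\psi_g^2+2r_g\le448\,(t_\alpha+u_g). \tag{5}$$

Taking $\alpha'=\bar\alpha$ in Definition 5 shows that $\sum_{i\in S}t_\alpha(O_i)\le\Gamma_S(\alpha)$. Moreover $\Gamma_S(\bar\alpha)=\sup_g\sum_{i\in S}\psi_g(O_i)\le\xi$. So (5) and the definition of $\hat\alpha_S$ give

$$\sum_{i\in S}r_i(\hat\alpha_S,\bar\alpha)\le448\,(2\xi+1). \tag{6}$$

*Moments.* Write $H_g:=H(\bar\alpha+g,\bar\alpha)$. By (2) and Lemma 1, $P_0r_g\le12H_g^2+4\eta$. Together with Lemma 3 this gives

$$P_0u_g\le-\tfrac18H_g^2+19\eta,\qquad P_0u_g^2\le9(H_g^2+\eta).$$

Thus $h_g:=u_g/2$ takes values in $[-1,1]$ and satisfies

$$P_0h_g+\tfrac1{36}P_0h_g^2\le10\eta. \tag{7}$$

*Covering.* As $|g|,|g'|\le1$, the mean value theorem gives

$$|u_g-u_{g'}|\le|g-g'|(Y,X)+\int_0^Y|g-g'|(s,X)\,e^{\bar\alpha(s,X)}ds .$$

Put $\varepsilon:=V/n$, and sum this over those $i\in S$ with $J_i\le1/\varepsilon$. The right-hand side becomes the $L^1$-distance of $g$ and $g'$ for a measure of total mass at most $2|S|/\varepsilon$. Apply Condition 2 with radius $\varepsilon^2$ to the normalized measure (if the measure is zero, one function suffices). We find at most $(a/\varepsilon^2)^V$ functions that approximate all vectors $(h_g(O_i))_{i\in S}$ within

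$$R:=|S|\varepsilon+2\,\#\{i\in S\mid J_i>1/\varepsilon\}.$$

By (3), $\mathbb ER\lesssim V+n\eta$. Also $V\log(a/\varepsilon^2)\le2n\Delta_n$. Lemma 2 with $\gamma=1/36$ and (7) now yield $\mathbb E\xi\lesssim n(\eta+\Delta_n)$. Since $n\Delta_n\ge1$, the claim follows from (6). □

### 3.3 A leave-one-out inequality for the median

The last step is deterministic in the data and holds for any rule that selects members of $\mathcal A$.

**Proposition 11**
*Let $\mathcal A$ satisfy Condition 2. Fix observations $O_1,\dots,O_N$ and an element $\alpha_S\in\mathcal A$ for every $S\subset\{1,\dots,N\}$. Let $\mu_i$ be the pointwise lower median of the $\alpha_S$ with $i\notin S$. Then, for $0<\varepsilon\le1$,*

$$\sum_{i=1}^Nr_i(\mu_i,\bar\alpha)\le96\,\mathbb E_S\sum_{i\in S}r_i(\alpha_S,\bar\alpha)+8V\log\frac a{\varepsilon^2}+15N\varepsilon+\#\{i\mid J_i>1/\varepsilon\},$$

*where $\mathbb E_S$ is the average over all subsets $S$.*

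**Proof** We replace the uniform measure on $\mathcal T$, which produced the factor $e^M$ in Section 2.1, by a measure built from the errors of the medians. Put

$$b_i(u):=(\mu_i-\bar\alpha)(u,X_i),\qquad D_i(u):=e^{\bar\alpha(u,X_i)}\big(e^{b_i(u)/2}-1\big)^2,$$

and $E_i:=\{u\le Y_i\mid|b_i(u)|\ge2\varepsilon\}$. Let $\nu_i$ be the measure on $E_i$ with density $D_i/(1\vee\int_{E_i}D_i)$. Its total mass is $w_i:=1\wedge\int_{E_i}D_i$. On $[0,Y_i]\setminus E_i$ we have $D_i\le3\varepsilon^2e^{\bar\alpha}$, and so

$$r_i(\mu_i,\bar\alpha)\le w_i+3\varepsilon+1_{\{J_i>1/\varepsilon\}}. \tag{8}$$

We may assume that $\sum_iw_i>0$. For $u\in E_i$ let $s_i(u)$ be the sign of $b_i(u)$, and define

$$\chi_i(y,u):=1\wedge\Big(1+\frac{s_i(u)\,(y-\mu_i(u,X_i))}\varepsilon\Big)_+,\qquad q_i(\alpha):=\int\chi_i(\alpha(u,X_i),u)\,\nu_i(du)\in[0,1].$$

For each $u\in E_i$, at least half of the sets $S$ with $i\notin S$ satisfy $\chi_i(\alpha_S(u,X_i),u)=1$, because $\mu_i$ is a median. Integrating gives

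$$\mathbb E_S\sum_{i\notin S}q_i(\alpha_S)\ge\frac14\sum_iw_i. \tag{9}$$

Next we show that

$$q_i(\alpha)\le8\,r_i(\alpha,\bar\alpha). \tag{10}$$

Suppose that $\chi_i(\alpha(u,X_i),u)>0$, and write $b:=b_i(u)$ and $b':=(\alpha-\bar\alpha)(u,X_i)$. Then $b'$ has the sign of $b$, and $|b'|\ge|b|-\varepsilon\ge\max(\varepsilon,|b|/2)$. If $b>0$, then

$$e^{b/2}-1\le e^{\varepsilon/2}(e^{b'/2}-1)+(e^{\varepsilon/2}-1)\le(1+\sqrt e)(e^{b'/2}-1).$$

If $b<0$, then $1-e^{b/2}\le2(1-e^{b'/2})$. In both cases $D_i(u)\le8(e^{\alpha/2}-e^{\bar\alpha/2})^2(u,X_i)$. Together with $q_i\le1$ this proves (10).

Now let $\mathcal W$ be the disjoint union of the $E_i$, with the normalized sum of the $\nu_i$ as its measure. Put $z(u,i):=(u,X_i)$ and $\varphi(y,(u,i)):=\varepsilon s_i(u)\chi_i(y,u)$. This $\varphi$ is nondecreasing and 1-Lipschitz in $y$. By Condition 2 with radius $\varepsilon^2$, at most $(a/\varepsilon^2)^V$ of the vectors $(q_i(\alpha))_{i\le N}$ approximate all of them within $N\varepsilon$ in the $\ell^1$-norm. This net depends on the whole family $(\alpha_S)$, but not on the particular set $S$ that is drawn.

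For a uniformly drawn $S$ let $\sigma_i:=1$ if $i\notin S$ and $\sigma_i:=-1$ otherwise. These are independent random signs. Every fixed $q\in[0,1]^N$ satisfies

$$\sum_{i\notin S}q_i-3\sum_{i\in S}q_i\le2\sum_i\Big(\sigma_iq_i-\frac{q_i^2}2\Big),\qquad\mathbb E_S\exp\sum_i\Big(\sigma_iq_i-\frac{q_i^2}2\Big)\le1 .$$

Taking the maximum over the net, we conclude that

$$\mathbb E_S\sup_{\alpha\in\mathcal A}\Big(\sum_{i\notin S}q_i(\alpha)-3\sum_{i\in S}q_i(\alpha)\Big)\le2V\log\frac a{\varepsilon^2}+3N\varepsilon .$$

Insert $\alpha=\alpha_S$ and use (9) and (10). This gives

$$\sum_iw_i\le96\,\mathbb E_S\sum_{i\in S}r_i(\alpha_S,\bar\alpha)+8V\log\frac a{\varepsilon^2}+12N\varepsilon ,$$

and (8) completes the proof. □

If $\mathcal A$ is bounded above by $M\ge0$, it is not necessary to compute $2^n$ estimators. The preceding proof also applies to the pointwise lower and upper quartiles, with $\frac18$ in place of $\frac14$ in (9). By Hoeffding's inequality, the median over $B$ independent random subsets lies outside these quartiles at a given point with probability at most $2e^{-B/8}$. Such points add at most $2e^{M-B/8}$ to the expected value of $r(\cdot,\bar\alpha)$. Hence Theorem 6 b) remains true for the median over any $B\ge1+8(M+\log n)$ random subsets.
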